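# Nonnegativity and Minimax Estimation over High-Dimensional Approximate Sparsity Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study densities whose coefficients in a bounded orthonormal system of size $J$ decay like $Aj^{-k}$ after re-ordering, where $A$ and $J$ may grow with the sample size $n$. The benchmark risk for such classes is $A^{1/k}(\log J/n)^{(2k-1)/(2k)}$. We show that, for every bounded system and every $k>1/2$, this benchmark can exceed the minimax risk by a power of $n$. The reason is that nonnegativity alone restricts where the large coefficients can be. We bound the metric entropy of the class and show that the bound is attained, up to logarithms, by the cosine and Walsh systems. This gives minimax rates with three regimes: in white noise for all $k>1/2$, and in density estimation and regression for $k\ge1$. The two new regimes have exponents $(2k-1)/(4k-1)$ and, for $k\ge 1$, $(2k-1)/(3k-1)$. An adaptive estimator attains the rates up to a power of $\log n$.

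**JEL classification codes:** C13; C14; C55

## 1. Introduction

Let $\phi_0=1,\phi_1,\dots,\phi_J$ be orthonormal and uniformly bounded, and let $X_1,\dots,X_n$ be drawn from a density $f=\sum_j\theta_j\phi_j$. When $J$ is much larger than $n$, the standard procedure keeps the empirical coefficients that exceed a threshold of order $\sqrt{L/n}$, where $L=\log J$. If the $j$-th largest coefficient is at most $Aj^{-k}$, which is the approximate sparsity condition of Belloni et al. (2018), the risk is at most of order
$$\psi^{(1)}=A^{1/k}(L/n)^{\frac{2k-1}{2k}}.$$
Oracle inequalities of this kind are given by Bunea et al. (2010). Rates of this form are minimax over unconstrained coefficient balls in Gaussian models; see Donoho and Johnstone (1994) and Raskutti, Wainwright and Yu (2011).

Zhang (2025) introduced the approximate sparsity class for series density estimation. For fixed class parameters and under uniform boundedness, he showed that the densities in the class have the same order of entropy as the whole class. He also showed that thresholding, followed by projection onto the densities, is minimax up to logarithms, and he proposed the high-dimensional case for future work.

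We find that both conclusions fail in high dimensions. Define
$$\psi^{(2)}=A^{\frac2{4k-1}}\,n^{-\frac{2k-1}{4k-1}},\qquad
\psi^{(3)}=\begin{cases}A^{\frac1{3k-1}}(L/n)^{\frac{2k-1}{3k-1}},&k\ge1,\\[2pt] A^{\frac1{2k^2}}(L/n)^{\frac{2k-1}{2k}},&\frac12<k<1,\end{cases}$$
$$\psi_n=\min\big\{\psi^{(1)},\ \max(\psi^{(2)},\psi^{(3)})\big\}.\tag{1}$$
For every bounded orthonormal system the minimax risk is at most $\psi_n$, up to a power of $\log n$. Theorem 3.2 gives lower bounds for the cosine and Walsh systems. For example, if $k=2$, $A=n$ and $L=n^{1/3}$, then $\psi^{(1)}=1$, whereas the minimax rate for these systems is $n^{-1/7}$. In this middle regime the rate does not depend on $J$.

Earlier work has found related effects under two-sided bounds or group structure. Raskutti, Wainwright and Yu (2012) show that a global bound speeds up estimation in sparse additive models. Eskenazis, Ivanisvili and Streck (2023) show that bounded polynomials of low degree on the hypercube have small entropy. The closest results concern the dimension of a Walsh spectrum. Sanyal (2019) proves that a Boolean function with $s$ nonzero coefficients has a spectrum of dimension $O(\sqrt s\log s)$. A theorem of Crowston et al. (2010) implies dimension $O(\eta^{-1}\log s)$ for a density whose $s$ nonconstant coefficients all have size $\eta$. Our entropy bound needs no group structure, no upper bound on $f$, no exact sparsity and no control of $\sum_j|\theta_j|$. It also identifies the dependence on the scale $\epsilon$, which determines the rate of convergence.

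The proof borrows several ideas. Measuring progress by the merging of classes of frequencies comes from Sanyal (2019). Testing a function on frequencies whose sums avoid its spectrum comes from Crowston et al. (2010, 2011). Our test function is a low-degree substitute for the Riesz products behind the lemma of Chang (2002), built from adjacent levels of the cube as in Navon and Samorodnitsky (2009). One of our packings adapts the address function, which also underlies the packings of Eskenazis et al. (2023).

Section 2 defines the classes. Section 3 states the entropy and minimax results. Section 4 constructs the adaptive estimator and treats distributions on the hypercube, and Section 5 concludes. All proofs are in the appendix.

## 2. High-Dimensional Approximate Sparsity Class

Let $\mu$ be a probability measure. Norms and inner products are taken with respect to $\mu$.

**Condition 1.** $\Phi=\{\phi_j\}_{j=0}^J$ is a real orthonormal system with $J\ge3$, $\phi_0=1$ and $\|\phi_j\|_\infty\le M$ for all $j$.

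This is assumed throughout. Two examples are the cosine system $\phi_j(x)=\sqrt2\cos(\pi jx)$, $j\geq1$, on $[0,1]$, and the Walsh system on $\{0,1\}^d$, for which $J=2^d-1$. By a density we mean a function $f=\sum_{j=0}^J\theta_j\phi_j$ with $f\ge0$ and $\theta_0=1$.

**Definition 2.1.** For $k>1/2$ and $A\ge1$, the class $\tilde\Theta_k(\Phi,A)$ consists of the densities with $|\theta_{(j)}|\le Aj^{-k}$ for all $j$, where $|\theta_{(1)}|\ge|\theta_{(2)}|\ge\cdots$ is the re-ordering of $|\theta_1|,\dots,|\theta_J|$.

Following Zhang (2025), we place this class between two simpler ones. Here the two classes depend on the scale.

**Definition 2.2.** Let $s\ge1$, $0<\eta\le1$ and $1\le p<2$. The class $\mathcal E(s,\eta)$ consists of the densities with $\frac12\le f\le\frac32$ for which at most $s$ of $\theta_1,\dots,\theta_J$ are nonzero, each of size at most $\eta$. The class $\mathcal A_p(s,\eta)$ consists of the densities with
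$$\sum_{j\ge1}\min\{|\theta_j|/\eta,1\}^p\le s.$$

To a scale $0<\epsilon\le1$ we attach
$$s=(A/\epsilon)^{\frac2{2k-1}},\qquad \eta=(\epsilon^{2k}/A)^{\frac1{2k-1}},\tag{2}$$
so that $s\eta^2=\epsilon^2$ and $\eta s^k=A$. At this scale about $s$ coefficients, of size $\eta$ or more, are relevant. By Lemma C.1, whenever $kp>1$,
$$\mathcal E(s,\eta)\subseteq\tilde\Theta_k(\Phi,A)\subseteq\mathcal A_p\Big(\frac{kp}{kp-1}s,\eta\Big).\tag{3}$$

We write $M_2(\epsilon,\mathcal F)$ for the logarithm of the largest size of an $\epsilon$-packing of $\mathcal F$ in $L^2(\mu)$. Unless stated otherwise, $c$, $C$ and $n_0$ are positive constants that depend only on $k$, $M$ and the bound $B$ introduced below. They never depend on $A$, $J$ or $n$.

**Remark 2.1.** Zhang's class uses an infinite basis and a tail condition $\sum_{j>t}\theta_j^2\le C_*t^{1-2k}$ in place of the cutoff $J$. Our entropy bound uses $J$ only to bound the indices with $|\theta_j|\ge\eta$, and the tail condition bounds these by $1+(C_*/\eta^2)^{1/(2k-1)}$. Conversely, our class satisfies the tail condition with $C_*=CA^2J^{2k-1}$. Thus $L$ plays the role of $\log C_*$.

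## 3. Entropy and Minimax Rates

The first lemma is the main technical result. Naming $s$ indices separately costs $sL$. The lemma shows that for a density only about $\eta^{-p}$ of them need to be named in this way. The rest can be recovered at a cost that does not involve $J$.

**Lemma 3.1.** Let $1\le p\le\bar p<2$, $s\ge1$ and $0<\eta\le1$, and put
$$H_p(s,\eta)=\min\{sL,\ s+\eta^{-2}+L\eta^{-p}\}.$$
Then, with $C$ depending only on $M$ and $\bar p$,
$$M_2\big(4\eta\sqrt s,\mathcal A_p(s,\eta)\big)\le C\log^{10}(es/\eta)\,H_p(s,\eta).$$

For the converse, call a set of at least four densities a *local packing* at scale $\epsilon$ if all pairwise $L^2$ distances lie in $[c\epsilon,C\epsilon]$.

**Lemma 3.2.** Let $\Phi$ be the cosine or Walsh system. Let $s\ge1$ and $\epsilon=\eta\sqrt s$, and suppose that $J\ge16s^4$ and $\epsilon^2\log(4s)\le1$.

(i) $\mathcal E(s,\eta)$ contains a local packing of log-size at least $c\min\{sL,\eta^{-2}\}$, and one of log-size at least $c\min\{sL,L/\eta\}$. In both, the members are also $c\epsilon$ apart in $L^1$.

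(ii) If $\frac12<k<1$ and $A=\eta s^k\ge1$, then $\tilde\Theta_k(\Phi,A)$ contains a local packing of log-size at least $cL\eta^{-1/k}$.

With $s$ and $\eta$ as in (2), define
$$H(\epsilon)=\min\Big\{sL,\ \max\big(\eta^{-2},\,L\eta^{-\max(1,1/k)}\big)\Big\}.$$

**Theorem 3.1.** Let $k>1/2$, $A\ge1$ and $0<\epsilon\le1$. For every $\Phi$,
$$M_2(\epsilon,\tilde\Theta_k(\Phi,A))\le C\log^C(eA/\epsilon)\,H(\epsilon).$$
For the cosine and Walsh systems, if $J\ge16s^4$ and $\epsilon^2\log(4s)\le1$, then
$$M_2(c\epsilon,\tilde\Theta_k(\Phi,A))\ge cH(\epsilon).$$

The logarithmic factor does not involve $J$. The form of the entropy changes at $k=1$, where the coefficient bounds stop being summable.

We apply these bounds to four models. Fix $B\ge2$, and let the $\xi$'s be independent standard normal variables, independent of the design.

- **(W) White noise.** We observe $\hat\theta_j=\theta_j+n^{-1/2}\xi_j$ for $j\le J$. The loss is $\|\hat f-f\|_2^2$.
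- **(D) Density estimation.** We observe $n$ independent draws from $f$, where $f\le B$. The loss is $\|\hat f-f\|_2^2$.
- **(R) Regression.** We observe $n$ independent pairs with $X_i\sim\mu$ and $Y_i=f(X_i)+\xi_i$, where $f\le B$. The loss is $\|\hat f-f\|_2^2$.
- **(V) Total variation.** We observe $n$ independent draws from $f$, with no upper bound on $f$. The loss is $\|\hat f-f\|_1^2$.

In (R), being a density is a normalization: if $|g|\le1$, then $1+\frac12(g-\int g\,d\mu)$ is nonnegative, has mean one and is at most $2$. In each model, let $\mathcal R_n$ be the minimax risk over the admissible members of $\tilde\Theta_k(\Phi,A)$.

**Theorem 3.2.** Let $k>1/2$, $A\ge1$ and $n\ge n_0$, and suppose that $\psi_n\le1/\log n$.

(i) For every $\Phi$, in all four models, $\mathcal R_n\le C(\log n)^{11}\psi_n$.

(ii) Let $\Phi$ be the cosine or Walsh system, with $J\ge n^5$. Then $\mathcal R_n\ge c\psi_n$ in model (W) for every $k>1/2$, and in models (D), (R) and (V) for every $k\ge1$. For $k<1$, these last three models satisfy $\mathcal R_n\ge c\min\{\psi^{(1)},\psi^{(2)}\}$.

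The bounds therefore match up to logarithms in every case but one: models (D), (R) and (V) when $k<1$ and $\psi^{(3)}$ is the active term in (1). When $A$ is fixed and $J$ is polynomial in $n$, we recover Zhang's rate $n^{-(2k-1)/(2k)}$ up to logarithms.

## 4. Nearly Minimax Adaptive Estimation

### 4.1 Preliminaries

Thresholding at the usual level does not attain (1). Suppose that $|\theta_j|\le\sqrt{L/n}$ for all $j\ge1$. By Hoeffding's inequality, with probability at least $1-2/J$ no nonconstant empirical coefficient reaches $3M\sqrt{L/n}$. A threshold of this size or larger then returns the uniform density, and a later projection changes nothing. Under the conditions of Lemma 3.2 with $\epsilon^2=\psi^{(1)}$, the class contains such an $f$ at squared distance at least $c\psi^{(1)}$ from the uniform density.

We therefore impose sparsity and nonnegativity at the same time. Consider the grid of triples
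$$p\in\{1+i/n:0\le i<n\},\qquad s\in\{1,2,4,\dots\},\qquad\eta\in\{1,\tfrac12,\tfrac14,\dots\}.$$
For each triple fix a maximal $4\eta\sqrt s$-packing $\mathcal G(p,s,\eta)$ of $\mathcal A_p(s,\eta)$. In models (D) and (R), use only the members of $\mathcal A_p(s,\eta)$ bounded by $B$. The *candidates* are the elements of the disjoint union of these finite sets. A candidate $g\in\mathcal G(p,s,\eta)$ has weight
$$\kappa(g)=\log|\mathcal G(p,s,\eta)|+\log(4ns/\eta),$$
so that $\sum_ge^{-\kappa(g)}=1$.

**Definition 4.1.** Put $\hat\theta_j=n^{-1}\sum_i\phi_j(X_i)$ in (D) and $\hat\theta_j=n^{-1}\sum_iY_i\phi_j(X_i)$ in (R). In models (W), (D) and (R), let $\hat f$ be a candidate minimizing
$$\sum_{j}\big(\hat\theta_j-\langle g,\phi_j\rangle\big)^2+C_0\kappa(g)/n,$$
where $C_0$ is a large enough constant depending only on $B$. In model (V), let $P_n$ be the empirical measure and put $\pi(g)=\sqrt{\kappa(g)/n}$. Let $\hat f$ minimize $T(g)+\pi(g)$, where
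$$T(g)=\sup_{g'}\Big\{\Big|\int_{\{g>g'\}}g\,d\mu-P_n(g>g')\Big|-\pi(g')\Big\}$$
and the supremum is over candidates.

The minima exist because only finitely many candidates have weight below any given bound.

### 4.2 Main result

**Theorem 4.1.** In each of the four models, for every grid triple with $p\le\bar p<2$ and every admissible $f\in\mathcal A_p(s,\eta)$, the risk of $\hat f$ is at most
$$C\Big\{s\eta^2+\frac{\log^{10}(es/\eta)\,H_p(s,\eta)+\log(2n)}{n}\Big\},$$
where $C$ depends only on $M$, $B$ and $\bar p$. In particular, $\hat f$ attains the bound of Theorem 3.2(i) without knowledge of $k$ or $A$.

### 4.3 Example using the Walsh basis

Exact sparsity is covered as well. The next result applies to all distributions on $\{0,1\}^d$ with at most $s$ nonzero nonconstant Walsh coefficients, whatever the order of the interactions. Here $L\asymp d$.

**Corollary 4.1.** Let
$$\psi=\min\Big\{\frac{sL}n,\ \max\Big(\sqrt{\frac sn},\ \Big(\frac{\sqrt s\,L}n\Big)^{2/3}\Big)\Big\}.$$
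If $n\ge n_0$, $2^d>n^5$ and $\psi\le1/\log n$, then in each of the four models the minimax risk over this class lies between $c\psi$ and $C(\log n)^{11}\psi$.

Up to logarithms, the familiar rate $sL/n$ is thus minimax exactly when $n\ge sL\min(s,L)$. In the range of the corollary, the sample size needed for total variation error $\epsilon$ is, again up to logarithms,
$$\min\Big\{\frac{sd}{\epsilon^2},\ \frac s{\epsilon^4}+\frac{d\sqrt s}{\epsilon^3}\Big\}.$$

## 5. Concluding Remarks

With fixed class parameters, nonnegativity can be imposed after estimation without affecting the rate. In high dimensions it lowers the entropy of the approximate sparsity class polynomially and changes the minimax exponents. Three questions remain. We have not determined the rate in models (D), (R) and (V) when $k<1$ and $\psi^{(3)}$ is active. The powers of the logarithms are not optimized. Finally, our estimator searches over exponentially many candidates, and we make no claim of computational efficiency.

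## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 3.1

Put
$$W=2M^2s,\quad \lambda=\lceil\log_2(128M^3s/\eta^2)\rceil,\quad\Lambda=2^\lambda,\quad p'=\frac p{p-1}\in(2,\infty],\quad\tau=1-\frac2{p'}.$$
Fix $f\in\mathcal A_p(s,\eta)$, and let $\Delta=\{j\ge1:|\theta_j|\ge\eta\}$. Since $f$ is a density, $|\theta_j|\le M$. Hence
$$|\Delta|\le s,\qquad\sum_{j\ge0}|\theta_j|^p\le W,\qquad\sum_{j\ge1,\,j\notin\Delta}|\theta_j|^p\le s\eta^p,\qquad\sum_{j\ge1,\,j\notin\Delta}\theta_j^2\le s\eta^2.$$
We will list enough of $\Delta$ to approximate $f$, choosing most entries from short menus determined by the earlier entries. There are six steps. Nonnegativity enters in Step 3.

**Step 1: Menus.** For a finite multiset $S$ of indices, let $\phi_S=\prod_{j\in S}(\phi_j/M)$, so that $|\phi_S|\le1$. Define
$$\mathcal N(S)=\{i\ge0:|\langle\phi_i,\phi_S\rangle|\ge\Lambda^{-|S|/\tau}\}.$$
Bessel's inequality gives $|\mathcal N(S)|\le\Lambda^{2|S|/\tau}$. The coefficients of $\phi_S$ outside $\mathcal N(S)$ have $\ell_2$ norm at most $1$ and $\ell_\infty$ norm at most $\Lambda^{-|S|/\tau}$. Their $\ell_{p'}$ norm is therefore at most $\Lambda^{-|S|}$, and Hölder's inequality gives
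$$\sum_{i\notin\mathcal N(S)}|\theta_i|\,|\langle\phi_i,\phi_S\rangle|\le W\Lambda^{-|S|}.\tag{4}$$

We write $S+j$ or $E+j$ for the result of adjoining $j$. For a set $E$ of indices and $h\geq1$, let $\mathcal N_h(E)$ be the union of $\mathcal N(S)$ over multisets $S$ of at most $h$ elements of $E$. It contains $E$ and $0$. The menu of $E$ is
$$D_h(E)=\bigcup_{i\in\mathcal N_h(E)}\mathcal N_h(E+i).$$
It contains $E$, increases with $E$ and $h$, and does not depend on $f$. If $|E|\le s$, there are at most $(s+2)^h\le\Lambda^h$ multisets of at most $h$ elements of $E+i$. Hence
$$\log|D_h(E)|\le Ch\lambda.\tag{5}$$
By symmetry of the defining integral, $i\in\mathcal N(S+j)$ if and only if $j\in\mathcal N(S+i)$. So for a multiset $S$ of fewer than $h$ elements of $E$,
$$i\in\mathcal N_h(E)\ \text{ and }\ i\in\mathcal N(S+j)\quad\Longrightarrow\quad j\in D_h(E).\tag{6}$$

**Step 2: Closed sets, classes and halos.** Call $E\subseteq\Delta$ *closed* if $D_\lambda(E)\cap\Delta=E$. The set $\Delta$ is closed, and intersections of closed sets are closed. So each $E\subseteq\Delta$ has a smallest closed superset $\operatorname{cl}(E)$. It is reached by repeatedly adjoining elements of $D_\lambda(\cdot)\cap\Delta$.

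For closed $E$ and $j\in\Delta\setminus E$, define the *class*, *halo* and *weight* of $j$ by
$$[j]_E=\{j'\in\Delta:\operatorname{cl}(E+j')=\operatorname{cl}(E+j)\},$$
$$\Gamma_E(j)=\bigcup_{j'\in[j]_E}\ \bigcup_{S}\mathcal N(S+j'),\qquad w_E(j)=\sum_{i\in\Gamma_E(j)}|\theta_i|^p,$$
where $S$ ranges over multisets of fewer than $\lambda$ elements of $E$. The classes partition $\Delta\setminus E$, and $j\in\Gamma_E(j)$. We use two properties.

(a) *Halos of different classes are disjoint, and they do not meet $E\cup\{0\}$.* Suppose that $i\in\mathcal N(S+j')\cap\mathcal N(S'+j'')$. Then $i\in\mathcal N_\lambda(E+j')$, so (6) gives $j''\in\operatorname{cl}(E+j')$. By symmetry, $j'$ and $j''$ are in the same class. If $i\in E\cup\{0\}$ belonged to $\mathcal N(S+j')$, then (6) would give $j'\in E$.

(b) *If $E\subseteq E'$ are closed and $j\notin E'$, then $[j]_E\subseteq[j]_{E'}$ and $\Gamma_E(j)\subseteq\Gamma_{E'}(j)$.* This follows from $\operatorname{cl}(E'+j)=\operatorname{cl}(E'\cup\operatorname{cl}(E+j))$.

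**Step 3: The use of nonnegativity.** Let $\eta\le t\le M$, and let $h\ge\lambda$ and $q$ be integers with
$$q\ge2h,\qquad q\ge(64M/t)^p,\qquad hq\ge(32M/t)^2.\tag{7}$$
Let $E$ be closed and let $j_1,\dots,j_q\in\Delta\setminus E$. For each $a\le q$, let $G_a$ be a nonempty subset of $[j_a]_E$ on which $|\theta_j|\ge t$. Let $E_a$ be a closed set containing $E$ and every $j_b$ with $b\ne a$.

*Claim 1. The following two statements cannot both hold for every $a$:*

(A) $G_a\cap D_{2h}(E_a)=\emptyset$;

(B) $w_{E_a}(j_a)-w_E(j_a)\le(t/16)^p|G_a|$.

Note that $[j_b]_E\subseteq E_a$ for $b\ne a$. Also, (A) implies $j_a\notin E_a$, so (B) is meaningful.

Suppose both hold for every $a$. Define
$$g_a=\frac1{M|G_a|}\sum_{j\in G_a}\operatorname{sign}(\theta_j)\phi_j,\qquad g_I=\prod_{a\in I}g_a.$$
Then $|g_a|\le1$, $\|g_a\|_2=M^{-1}|G_a|^{-1/2}$ and $\langle f,g_a\rangle\ge t/M$. Put $\rho=32M/(qt)$. By (7), we have $\rho\le\sqrt{h/q}$ and $x:=\rho q^{1/p'}\le\frac12$. Let $R$ be the polynomial of Lemma C.2. Since $f\ge0$ and $R(g_1,\dots,g_q)\ge0$,
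$$0\le\langle f,R(g_1,\dots,g_q)\rangle\le1-8+\sum_{2\le|I|\le2h}\rho^{|I|}\sum_{i\ge0}|\theta_i|\,|\langle\phi_i,g_I\rangle|.\tag{8}$$
We show that the double sum is at most $4$, which is a contradiction.

Let $2\le|I|\le2h$. The function $g_I$ is an average of functions $\pm\phi_S$, where $S$ takes one element from each $G_a$ with $a\in I$. Call $i$ *active for $I$* if $i\in\mathcal N(S)$ for some such $S$. We have $q\rho/\Lambda\le1/(2W)$. So by (4), the inactive pairs contribute at most
$$W\sum_{u\ge2}(q\rho/\Lambda)^u\le1.$$

If $i$ is active for $I$, then (6) and (A) show that
$$i\notin\mathcal N_{2h}(E_a)\quad\text{for every }a\in I.\tag{9}$$
This has two consequences.

First, $i$ is active for at most one set. Indeed, if it were active for $I$ and $I'$ with $a\in I\setminus I'$, then activity for $I'$ would give $i\in\mathcal N_{2h}(E_a)$.

Second, if $|I|\le\lambda$, then $i\in\Gamma_{E_a}(j_a)\setminus\Gamma_E(j_a)$ for every $a\in I$. Membership in $\Gamma_{E_a}(j_a)$ follows from the definition and (b). For the exclusion, choose $b\in I\setminus\{a\}$, note that $\Gamma_E(j_a)\subseteq\mathcal N_\lambda(E_b)$, and apply (9) to $b$.

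Let $w_I$ be the sum of $|\theta_i|^p$ over the indices active for $I$, and let $n_I=\min_{a\in I}|G_a|$. The two consequences and (B) give
$$\sum_Iw_I\le W,\qquad\sum_{2\le|I|\le\lambda}\frac{w_I}{n_I}\le\sum_{a=1}^q\frac{w_{E_a}(j_a)-w_E(j_a)}{|G_a|}\le q(t/16)^p.\tag{10}$$

Take distinct $a,b\in I$. The coefficient vector of $g_I$ has $\ell_2$ norm at most $\|g_a\|_2\le M^{-1}n_I^{-1/2}$. Its $\ell_\infty$ norm is at most $M\|g_a\|_2\|g_b\|_2\le M^{-1}n_I^{-1}$. So its $\ell_{p'}$ norm is at most $M^{-1}n_I^{-1/p}$. By two applications of Hölder's inequality, the active pairs with $|I|=u$ contribute at most
$$\frac{\rho^u}M\sum_{|I|=u}\Big(\frac{w_I}{n_I}\Big)^{1/p}\le\frac{x^u}M\Big(\sum_{|I|=u}\frac{w_I}{n_I}\Big)^{1/p}.$$
Now use (10) and $\sum_{u\ge2}x^u\le x$. The levels $2\le u\le\lambda$ contribute at most $xq^{1/p}t/(16M)=2$. The levels $u>\lambda$ contribute at most $W2^{-\lambda}\le1$. This proves Claim 1.

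**Step 4: A few indices make most others cheap.** Call $j\in\Delta$ *$h$-cheap over* a closed set $E$ if $j\in\operatorname{cl}(E+j')$ for some $j'\in\Delta\cap D_{2h}(E)$. Elements of $E$ are cheap, and a cheap index stays cheap when $E$ grows.

*Claim 2. Let $t,h,q$ be as in (7). Let $E_0$ be closed, and let $\sum_{i\notin E_0\cup\{0\}}|\theta_i|^p\le w\le W$. Let $F\subseteq\{j\in\Delta:|\theta_j|\ge t\}$ and $\nu>0$. There is $Z\subseteq F$ with*
$$|Z|\le Cq\lambda^2w/(t^p\nu)$$
*such that all but at most $\nu$ elements of $F$ are $h$-cheap over $\operatorname{cl}(E_0\cup Z)$.*

We enlarge $E$ in rounds, starting from $E_0$. Let $F'$ be the set of elements of $F$ that are not cheap over the current $E$, and let $N=|F'|$. Define
$$\Psi=\sum_{j\in F'}\Big(1+\log\frac w{w_E(j)}\Big).$$
By (a), $t^p\le w_E(j)\le w$, so $N\le\Psi\le\lambda N$. By (b), no term increases when $E$ grows. We also have $t^pN\le w$.

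Suppose that $N>\nu$, and put $G(j)=[j]_E\cap F'$. Draw $j_1,\dots,j_{2q}$ independently and uniformly from $F'$. Set $G_a=G(j_a)$ and $E_a=\operatorname{cl}(E\cup\{j_b:b\ne a\})$. By Claim 1, fewer than $q$ values of $a$ satisfy both (A) and (B). By exchangeability, $a=2q$ fails one of them with probability at least $\frac12$.

We can therefore fix $j_1,\dots,j_{2q-1}$ so that, with $E'=E_{2q}$, at least $N/2$ elements $j\in F'$ have one of the following properties:

- $G(j)$ meets $D_{2h}(E')$, in which case $j$ is cheap over $E'$;
- $w_{E'}(j)>w_E(j)+t^p|G(j)|/256$.

By (a), $\sum_{j\in F'}w_E(j)/|G(j)|\le w$. So at most $N/4$ elements have $w_E(j)>4w|G(j)|/N$. Hence at least $N/4$ elements either become cheap or have their weight multiplied by at least $1+t^pN/(1024w)$.

Replacing $E$ by $E'$ thus lowers $\Psi$ by at least $ct^pN^2/w\ge ct^p\Psi^2/(\lambda^2w)$. This raises $1/\Psi$ by at least $ct^p/(\lambda^2w)$. While $N>\nu$, we have $1/\Psi<1/\nu$ and $w>t^p\nu$. So there are at most $C\lambda^2w/(t^p\nu)$ rounds. Each round adds fewer than $2q$ elements to $Z$, which proves Claim 2.

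**Step 5: Listing half of a level set.** We build a list of distinct elements of $\Delta$, and write $E$ for the set listed so far. A new entry is either *free*, at cost $L$, or taken from a menu $D_h(E)$, at the cost $Ch\lambda$ in (5). Entries with $h\le2\lambda$ are called *short*. Since the list has at most $s$ entries, all short entries together cost at most $Cs\lambda^2$. Passing from $E$ to $\operatorname{cl}(E)$ uses only short entries.

*Claim 3. Let $E$ be closed, and let $V\subseteq\Delta\setminus E$ be nonempty with $|\theta_j|\ge t\ge\eta$ on $V$. Put $w=\sum_{i\notin E\cup\{0\}}|\theta_i|^p$ and $K=w/(t^p|V|)$. The list can be extended to a closed set containing at least half of $V$ at a cost, apart from short entries, of at most*
$$C\lambda^7K(Lt^{-p}+t^{-2}).$$

Let $U\ge0$ be the least integer with $2^U\ge t^{p-2}$. Then $U+1\le\lambda$. For $0\le u\le U$, let $h_u=2^u\lambda$, and let $q_u$ be the least integer satisfying (7) with $h=h_u$. Since $t\le M$ and $p\ge1$, we have $h_u\le C\lambda t^{p-2}\le C\lambda t^{-p}$. It follows that
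$$q_U\le C\lambda t^{-p},\qquad h_uq_u\le C\lambda^2t^{-2}.$$

Set $F_{U+1}=V$, and go through the stages $u=U,\dots,0$. At stage $u$, apply Claim 2 to the current closed set with $F=F_{u+1}$, $h=h_u$, $q=q_u$ and $\nu=|V|/(2\lambda)$. This gives $Z_u\subseteq F_{u+1}$ with $|Z_u|\le C\lambda^3Kq_u$. Extend the list to a closed set containing $Z_u$, as described next. Then let $F_u$ be the set of elements of $F_{u+1}$ that are $h_u$-cheap over this closed set.

For $u=U$, enter the elements of $Z_U$ as free entries. This costs at most $C\lambda^4KLt^{-p}$. For $u<U$, each element of $Z_u$ is already $h_{u+1}$-cheap. It is reached by at most one entry from $D_{2h_{u+1}}(E)$, followed by short entries. So stage $u$ costs at most
$$C\lambda^3Kq_u\cdot h_u\lambda\le C\lambda^6Kt^{-2}.$$

At the end, $|F_0|\ge|V|-(U+1)\nu\ge|V|/2$. The elements of $F_0$ are $\lambda$-cheap, so they can be added using only short entries. Summing over the stages proves Claim 3.

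**Step 6: Conclusion.** Start from $E=\operatorname{cl}(\emptyset)$. Put $\delta^2=\sum_{j\in\Delta\setminus E}\theta_j^2$, and continue as long as $\delta^2>s\eta^2$. In that case
$$w=\sum_{i\notin E\cup\{0\}}|\theta_i|^p\le\eta^{p-2}\delta^2+s\eta^p\le2\eta^{p-2}\delta^2.$$
There are at most $\lambda$ levels $t=2^v\eta\le M$ with $v\geq0$. For one of them, the set $V=\{j\in\Delta\setminus E:t\le|\theta_j|<2t\}$ satisfies $4t^2|V|\ge\delta^2/\lambda$. Then $K\le8\lambda(t/\eta)^{2-p}$. Because $t\ge\eta$ and $p\ge1$, Claim 3 lists half of $V$ at cost at most
$$C\lambda^8(t/\eta)^{2-p}(Lt^{-p}+t^{-2})\le C\lambda^8(L\eta^{-p}+\eta^{-2}).$$
Each level can be halved at most $\lambda$ times. The process therefore stops, at a total cost of at most $C\lambda^{10}(s+\eta^{-2}+L\eta^{-p})$. Alternatively, all of $\Delta$ can be listed by free entries at cost at most $sL$.

Each entry has a type: free, or a menu size $2^u\lambda$ with $0\le u\le\lambda$. There are at most $(\lambda+3)^s$ sequences of types. For a given sequence, the number of possible lists is at most the exponential of its cost, because the menus do not depend on $f$. So as $f$ varies, the final set $E$ takes at most $\exp(C\lambda^{10}H_p(s,\eta))$ values.

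Finally, round the coefficients on $E$ to multiples of $\eta$, keep $\theta_0=1$, and set the others to zero. For each $E$ there are at most $e^{s\lambda}$ outcomes, and the squared error is at most $3s\eta^2$. Two members of a $4\eta\sqrt s$-packing cannot give the same approximation. ∎

### A.2 Proof of Lemma 3.2

We use the functions $v_a$ and $\chi_b$ of Lemma C.3, with a parameter $m$ chosen below.

For integers $r\ge1$ and $Q\ge4$, take a maximal code in $\{1,\dots,Q\}^r$ that contains the constant words and has Hamming distances at least $r/4$. It has at least four words. By maximality, it has at least $Q^r/(2^rQ^{r/4})\ge Q^{r/4}$ words. To a word $\omega$ attach the integers $b_i=(i-1)Q+\omega_i$.

We always take $Q\le\sqrt J$ and $mr\le s$. The condition $J\ge16s^4$ then gives $2m(r^2Q+1)\le J$, so all the functions below lie in the span of $\Phi$.

**Part (i).** Let $r=mT$ with $T$ a positive integer, and let $a(i)=i\bmod m$. For signs $\sigma_i$, which may depend on $\omega$, put
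$$f_\omega=1+\delta\sum_{i=1}^r\sigma_iv_{a(i)}\chi_{b_i}.$$
This function has mean one and at most $m(2m-1)T$ other nonzero coefficients, each of size at most $\sqrt2\delta/m$. Whatever the signs, distinct words satisfy $\|f_\omega-f_{\omega'}\|_2^2\ge\delta^2T/12$.

Since $\sum_iv_{a(i)}^2\le T$, independent random signs give $\mathbb E\|f_\omega-1\|_4^4\le3\delta^4T^2$. So with probability at least $3/4$,
$$\|f_\omega-1\|_4^4\le12\delta^4T^2.\tag{11}$$
Suppose that (11) holds for every word and that $\delta^2T\asymp\epsilon^2$. Then the $L^2$ distances are of order $\epsilon$. The inequality $\|u\|_1\ge\|u\|_2^3/\|u\|_4^2$ gives the $L^1$ separation. It remains to choose the parameters so that $f_\omega\in\mathcal E(s,\eta)$.

*First packing.* Take $m=1$, $T=\lfloor s\rfloor$, $\delta=c_1\eta$ and $Q=\min\{\lfloor\sqrt J\rfloor,\lceil4e^{1/\epsilon^2}\rceil\}$. With probability at least $3/4$,
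$$\Big\|\sum_i\sigma_i\chi_{b_i}\Big\|_\infty\le C\sqrt{r\log(2rQ)}.$$
For the cosine system, this is the inequality of Salem and Zygmund (1954) for a trigonometric polynomial of degree at most $rQ$. For the Walsh system, the sum is a function on a cube with at most $2rQ$ points, and the bound follows from Hoeffding's inequality. Since $\epsilon^2\log(4s)\le1$, we obtain $\|f_\omega-1\|_\infty\le Cc_1\le\frac12$ for small $c_1$. Choose signs that satisfy both this bound and (11). The log-size is at least $\frac r4\log Q\ge c\min\{sL,\eta^{-2}\}$.

*Second packing.* Let $m$ be the largest power of two not exceeding $\max(1,s\eta/2)$. Take
$$T=\Big\lfloor\frac s{m(2m-1)}\Big\rfloor,\qquad\delta=\frac{m\eta}8,\qquad Q=\lfloor\sqrt J\rfloor.$$
Because $s\eta^2\le1$, we have $T\ge1$ and $s/4\le m^2T\le s$. Because $m>s\eta/4$, we have $|f_\omega-1|\le\delta T\le\frac12$ for all signs. Choose signs that satisfy (11). Here $r\ge s/(4m)\ge\frac14\min(s,1/\eta)$, which gives the stated log-size.

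**Part (ii).** Put $p=1/k$. Let $m$ be the largest power of two not exceeding $A^p$. Take $r=\lfloor\eta^{-p}\rfloor$, $Q=\lfloor\sqrt J\rfloor$ and $\delta=\eta/16$. Then $s/4\le mr\le s$ and $\delta\sqrt r\le1/16$. Consider the Riesz product
$$\Pi_\omega=\prod_{i=1}^r(1+\delta\sigma_i\chi_{b_i})=\sum_{b\ge0}z_b\chi_b=1+\delta\sum_i\sigma_i\chi_{b_i}+\Pi'_\omega.$$
For random signs, the monomials $\sigma^I=\prod_{i\in I}\sigma_i$ are orthonormal. Hence $\mathbb E|\sum_I\alpha_I\sigma^I|^p\le(\sum_I\alpha_I^2)^{p/2}\le\sum_I|\alpha_I|^p$. Each product of $\chi$'s is a convex combination of $\chi$'s. Therefore
$$\mathbb E\sum_b|z_b|^p\le(1+\delta^p)^r\le e,\qquad\mathbb E\|\Pi'_\omega\|_2^2\le\sum_{u\ge2}\frac{(r\delta^2)^u}{u!}\le(r\delta^2)^2.$$
Choose signs with $\sum_b|z_b|^p\le4e$ and $\|\Pi_\omega'\|_2\le2r\delta^2$. Then $z_0\le2$. Since $\Pi_\omega\ge0$, the function
$$f_\omega=1-c_2+c_2\,mv_0\big(1+\tfrac12(\Pi_\omega-z_0)\big)$$
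is a density for any $0<c_2\le1$. Its coefficients satisfy $\sum_{j\ge1}|\theta_j|^p\le Cc_2^pm\le A^p$ when $c_2$ is small. So $f_\omega\in\tilde\Theta_k(\Phi,A)$.

For two distinct words, the linear parts of the Riesz products differ in $L^2$ by between $\frac12\delta\sqrt r$ and $2\delta\sqrt r$. The centered remainders differ by at most $4r\delta^2\le\frac14\delta\sqrt r$. By Lemma C.3, multiplication by $mv_0$ scales norms on the span of the $\chi_b$ by a factor of order $\sqrt m$. Hence $\|f_\omega-f_{\omega'}\|_2\asymp\delta\sqrt{mr}\asymp\epsilon$. The log-size is at least $\frac r4\log Q\ge cL\eta^{-1/k}$. ∎

### A.3 Proof of Theorem 3.1

The lower bound follows from Lemma 3.2 and the first inclusion in (3).

For the upper bound, let $\ell=\log(eA/\epsilon)$. Take $p=1$ if $k>1$. Otherwise take $p=1/k+(1-\frac1{2k})/\ell$, which is at most $1+\frac1{2k}<2$. In both cases $kp/(kp-1)\le C\ell$ and $\eta^{-p}\le C\eta^{-\max(1,1/k)}$. Since $s\le\eta^{-2}$, Lemma 3.1 and (3) give
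$$M_2\big(C\epsilon\sqrt\ell,\tilde\Theta_k(\Phi,A)\big)\le C\ell^{11}H(\epsilon).$$
Apply this with $c\epsilon/\ell$ in place of $\epsilon$. For small $c$ the radius becomes at most $\epsilon$, and the right side grows by a factor of at most $C\ell^C$. ∎

### A.4 Proof of Theorem 3.2

Part (i) is proved in Appendix B.

The three terms in $H(\epsilon)$ are nonincreasing in $\epsilon$. By (2), they equal $n\epsilon^2$ at $\epsilon^2=\psi^{(1)}$, $\psi^{(2)}$ and $\psi^{(3)}$ respectively. Hence
$$H(\sqrt{\psi_n})=n\psi_n.\tag{12}$$
Also $H(\epsilon)\ge s$ for $\epsilon\le1$. So at $\epsilon^2=\psi_n$ we have $s\le n$ and $\eta\ge n^{-1/2}$.

Now take $\epsilon^2=c_0\psi_n$ for a small constant $c_0$. Then $s\le C(c_0)n$, so the conditions of Lemma 3.2 hold for $n\ge n_0$. We obtain a local packing of log-size at least $cH(\epsilon)\ge cn\psi_n$, with $c$ independent of $c_0$. If $k\ge1$, it lies in $\mathcal E(s,\eta)$ and is also separated in $L^1$.

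The Kullback–Leibler divergence between two members is $n\|f-f'\|_2^2/2$ in (W) and (R). For members of $\mathcal E(s,\eta)$, it is at most $2n\|f-f'\|_2^2$ in (D) and (V). In each case it is at most $Cc_0n\psi_n$.

We use Fano's inequality in the form of Theorem 2.5 of Tsybakov (2009). It states that if $N+1\ge3$ hypotheses are pairwise $2\gamma$ apart and their divergences from one of them are at most $\frac1{16}\log N$, then every estimator errs by at least $\gamma$, under some hypothesis, with probability bounded below by an absolute constant. For small $c_0$ this gives $\mathcal R_n\ge c\psi_n$.

For $k<1$ in (D), (R) and (V), repeat the argument with the first packing of Lemma 3.2(i). Replace $H$ by $\min\{sL,\eta^{-2}\}$ and $\psi_n$ by $\min\{\psi^{(1)},\psi^{(2)}\}$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4.1

The two selection arguments are standard; see Barron, Birgé and Massart (1999) and Yatracos (1985). By maximality of the packing, some $g_0\in\mathcal G(p,s,\eta)$ satisfies $\|g_0-f\|_1\le\|g_0-f\|_2\le4\eta\sqrt s$.

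**Step 1: Models (W), (D) and (R).** For $u=g-g_0$, let $Z(u)=\sum_j(\hat\theta_j-\theta_j)\langle u,\phi_j\rangle$. In (W), this is normal with variance $\|u\|_2^2/n$. In (D) and (R), it is the centered average of $u(X_i)$ or of $Y_iu(X_i)$. For $m\ge2$, these variables have $m$-th absolute moments at most $m!\,C^m\|u\|_2^2$, with $C$ depending only on $B$. The Gaussian tail bound or Bernstein's inequality therefore gives, for a suitable $C_0$ and all $y>0$,
$$\mathbb P\big(2Z(u)>\tfrac14\|u\|_2^2+C_0y/n\big)\le e^{-y}.$$
Take $y=\kappa(g)+z$ and sum over the candidates. With probability at least $1-e^{-z}$, comparing the criterion at $\hat f$ and at $g_0$ yields
$$\|\hat f-f\|_2^2\le\|g_0-f\|_2^2+\tfrac14\|\hat f-g_0\|_2^2+C_0(\kappa(g_0)+z)/n.$$
Hence $\|\hat f-f\|_2^2\le3\|g_0-f\|_2^2+2C_0(\kappa(g_0)+z)/n$.

**Step 2: Model (V).** By Hoeffding's inequality, with probability at least $1-2e^{-z}$ all pairs of candidates satisfy
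$$\Big|P_n(g>g')-\int_{\{g>g'\}}f\,d\mu\Big|\le\pi(g)+\pi(g')+\sqrt{z/n}.$$
On this event, $T(g_0)\le\|g_0-f\|_1+\pi(g_0)+\sqrt{z/n}$. Integrating $\hat f-g_0$ over $\{\hat f>g_0\}$ gives
$$\tfrac12\|\hat f-g_0\|_1\le T(\hat f)+\pi(\hat f)+2\pi(g_0)+\sqrt{z/n}+\|g_0-f\|_1.$$
By the definition of $\hat f$, the right side is at most $2\|g_0-f\|_1+4\pi(g_0)+2\sqrt{z/n}$.

In all four models, integration over $z$ bounds the risk by $C\{s\eta^2+(\kappa(g_0)+1)/n\}$. Lemma 3.1 now gives the first assertion.

**Step 3: The rate.** Take $s$ and $\eta$ from (2) with $\epsilon^2=\psi_n$. As noted after (12), $s\le n$ and $\eta\ge n^{-1/2}$, so $\psi_n\ge1/n$. If $k>1$, let $p=1$. Otherwise choose a grid point with $1/\log n\le p-1/k\le2/\log n$. For $n\ge n_0$, it is at most $1+\frac1{2k}$.

In both cases $kp/(kp-1)\le C\log n$ and $\eta^{-p}\le e\eta^{-\max(1,1/k)}$. Round the two parameters on the right of (3) up to grid values $s'$ and $\eta'$, which only enlarges the class. By (12) and $s\le\eta^{-2}$,
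$$s'\eta'^2\le C\psi_n\log n,\qquad H_p(s',\eta')\le Cn\psi_n\log n.$$
So the risk is at most $C(\log n)^{11}\psi_n$. This also proves Theorem 3.2(i). ∎

### B.2 Proof of Corollary 4.1

For every $\eta\le1$, the class lies between $\mathcal E(s,\eta)$ and $\mathcal A_1(s,\eta)$. Keep $s$ fixed and put $\eta=\epsilon/\sqrt s$. Then
$$H(\epsilon)=\min\{sL,\ \max(s/\epsilon^2,\,L\sqrt s/\epsilon)\},$$
and $H(\epsilon)=n\epsilon^2$ at $\epsilon^2=\psi$. The arguments of A.4 and of Step 3 above now apply with $p=1$. ∎

## Appendix C. Additional Technical Results

**Lemma C.1.** The inclusions (3) hold.

*Proof.* For $j\le s$ we have $\eta=As^{-k}\le Aj^{-k}$, which gives the first inclusion. For the second, $|\theta_{(j)}|/\eta\le(s/j)^k$, and
$$\sum_{j\ge1}\min\{1,(s/j)^{kp}\}\le\int_0^\infty\min\{1,(s/y)^{kp}\}\,dy=\frac{kp}{kp-1}s.\qquad∎$$

**Lemma C.2.** Let $1\le h\le q/2$ be integers and let $0<\rho\le\sqrt{h/q}$. There is a multilinear polynomial $R(y)=\sum_Ir_Iy^I$ of degree at most $2h$, nonnegative on $[-1,1]^q$, with
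$$r_\emptyset=1,\qquad r_{\{a\}}\le-\rho/4,\qquad|r_I|\le\rho^{|I|}.$$

*Proof.* Let $y$ be uniform on $\{-1,1\}^q$, and put $\rho_0=\sqrt{h/q}$. Define
$$e_l=\binom ql^{-1/2}\sum_{|S|=l}y^S,\qquad u=\frac{e_{h-1}-e_h}{\sqrt2}.$$
The multilinear extension $R_0$ of $u^2$ is nonnegative on $[-1,1]^q$. It has degree at most $2h$ and constant term $1$. By parity, its linear coefficients are
$$-\mathbb E[e_{h-1}e_hy_a]=-\binom{q-1}{h-1}\Big/\sqrt{\binom q{h-1}\binom qh}=-\frac{\sqrt{h(q-h+1)}}q\le-\frac{\rho_0}2.$$

For a set $I$, write $u=\sum_{S\subseteq I}y^Su_S$, where $u_S$ depends only on the coordinates outside $I$. The squared coefficients of $u$ form the law of a uniformly random set of size $h-1$ or $h$. Such a set contains $S$ with probability at most $(h/q)^{|S|}$. Hence $\mathbb Eu_S^2\le\rho_0^{2|S|}$, and
$$|\mathbb E[u^2y^I]|=\Big|\sum_{S\subseteq I}\mathbb E[u_Su_{I\setminus S}]\Big|\le(2\rho_0)^{|I|}.$$
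Now take $R(y)=R_0(\rho y/(2\rho_0))$. ∎

**Lemma C.3.** Let $\Phi$ be the cosine or Walsh system, and let $m\le J$ be a power of two. There are functions $v_0,\dots,v_{m-1}$ and $\chi_0=1,\chi_1,\chi_2,\dots$ with the following properties, as long as the indices involved do not exceed $J$.

(i) $v_a\ge0$, $\sum_av_a=1$ and $\int v_a\,d\mu=1/m$.

(ii) The $\chi_b$ are orthogonal, $|\chi_b|\le1$ and $\|\chi_b\|_2^2\ge\frac12$. Any product of them is a convex combination of them.

(iii) The coefficients of $v_a\chi_b$ have size at most $\sqrt2/m$ and are supported on a block of at most $2m-1$ indices. The block depends only on $b$, and different blocks are disjoint. Moreover, $1/(6m)\le\|v_a\chi_b\|_2^2\le4/m$.

*Proof.* For the Walsh system, let $v_a$ be the indicator that the first $\log_2m$ bits spell $a$. Let the $\chi_b$ be the Walsh functions of the remaining bits, in binary order. All three properties are immediate.

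For the cosine system, let $F(y)=\sum_{|u|<m}(1-|u|/m)e^{iuy}\ge0$ be the Fejér kernel. Put
$$v_a(x)=\frac{F(\pi x-2\pi a/m)+F(\pi x+2\pi a/m)}{2m},\qquad\chi_b(x)=\cos(2\pi mbx).$$
Properties (i) and (ii) follow from this expansion of $F$ and the product formula for cosines. Also
$$v_a\chi_b=\frac1m\sum_{|u|<m}\Big(1-\frac{|u|}m\Big)\cos\frac{2\pi au}m\,\cos\big(\pi(2mb+u)x\big).$$
This gives the blocks, the coefficient bound and the upper bound on the norm. The mean square of $F$ is $(2m^2+1)/(3m)$. Dropping the nonnegative cross term gives $\|v_a\|_2^2\ge1/(3m)$. Finally, $\|v_a\chi_b\|_2^2=\frac12\|v_a\|_2^2$ for $b\ge1$. ∎
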